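\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributionally Robust Data Join in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner holds one dataset with labels and another with extra features but no labels. She wants the logistic model with the smallest worst-case loss over all distributions that are close to both datasets in Wasserstein distance. Can she compute it efficiently?

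Awasthi, Jung and Morgenstern posed this problem and solved it up to an additive error that scales with the largest distance between points of the two datasets. Later work gave other relaxations and described the problem as NP-hard. We show that, for any fixed $\ell_p$ norms with $p$ rational or infinite, an $\eps$-optimal model can be computed in time polynomial in the input length, $\log(1/\eps)$, and the logarithm of the inverse feasibility margin. The algorithm extends to any fixed number of datasets, to bounded and discrete features, and to the adversarially robust logistic loss. For arbitrary norms, one convex program of size proportional to $\eps^{-1/2}$ achieves error $\eps$, while evaluating the worst-case loss in time polynomial in the input length and $\log(1/\eps)$ would imply $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
The information needed for a prediction task is often split between sources. One clinic may have recorded routine measurements and outcomes, while another recorded the same measurements and a laboratory test, but no outcomes. The patients on whom a model will be used may differ from both populations. Which model should be trained, and can it be found in reasonable time?

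\citet{ajm} answered the first question with the \emph{distributionally robust data join}: put a Wasserstein ball around each dataset, and minimize the worst-case logistic loss over the joint distributions whose marginals lie in these balls. This paper is about the second question.

The obstacle is a nonconvex maximization. For each pair of points $x^A_i,x^P_j$ from the two datasets, the dual problem contains a term of the form
\[
\sup_x\ \log\bigl(1+\exp(t_0+\ip{v}{x})\bigr)-\alpha_A\|x-x^A_i\|_p-\alpha_P\|x-x^P_j\|_p ,
\]
where $\alpha_A,\alpha_P$ are dual variables. With a single anchor point, such a supremum is either infinite or attained at the anchor \citep{smk}. With two anchors this fails. \citet{ajm} use the value at one anchor as a substitute. Their main theorem, for $1<p<\infty$, bounds the excess worst-case loss of the resulting model by
\begin{equation}\label{eq:old}
2\min(\alpha_A,\alpha_P)\max_{i,j}\|x^A_i-x^P_j\|_p .
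\end{equation}
More computation does not reduce this error, and the excess loss can in fact be arbitrarily large (Appendix~\ref{app:beyond}). We show that the supremum itself can be computed, with a running time polynomial in the dimension and in the number of digits requested.

Our results are the following.
\begin{enumerate}
\item A Polynomial-Time Algorithm (Theorem~\ref{thm:main}, the main result): we replace \eqref{eq:old} by any $\eps>0$, in time polynomial in the input length, $\log(1/\eps)$ and $\log(1/\sigma)$, where $\sigma$ is the slack in the radii. This covers every fixed rational $p\ge1$ and $p=\infty$, any fixed number of datasets, bounded or discrete features, and the adversarial model of \citet{selvi25}.
\item One Convex Program for All Norms (Theorem~\ref{thm:program}): by combining known reformulations with a polygonal approximation of the loss, we get error at most $10/N^2$, whatever the data, using $O(N)$ constraints per pair of points.
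\item Hardness for Polyhedral Norms (Theorem~\ref{thm:hard}): if the norm is part of the input, the guarantee of Theorem~\ref{thm:main} is impossible unless $\mathrm P=\mathrm{NP}$, even with one point per dataset.
\end{enumerate}

\subsection{Related Work}
\textbf{Intersections of Wasserstein Balls:}
\citet{wang} and \citet{rychener} prove duality theorems for intersections of balls and derive exact convex reformulations for piecewise concave losses. \citet{fan} develop duality for a related model with overlapping marginals. \citet{rychener} also give a polynomial-time algorithm, based on a separation oracle, for a fixed number of balls. They point out that the logistic loss is outside the scope of their reformulation. Most recently, \citet{sen} give decision-rule upper bounds for general intersections. These scale to many sources and are exact in certain cases, such as quadratic losses with Gaussian references.

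The closest work after \citet{ajm} is that of \citet{selvi25}, who study logistic regression over two balls with adversarial perturbations. Their main theorem is a conservative convex relaxation, which becomes exact as one radius tends to infinity. Their Proposition~2 states that the problem is equivalent to an adjustable robust problem that is NP-hard even with one point per dataset. Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:main} shows that no such hardness applies to finding $\eps$-optimal solutions, with $\eps$ written in binary, when the exponents are fixed and rational or infinite and the slack is at least inverse exponential. We know of no earlier algorithm for either logistic problem whose running time is polynomial in the input length and $\log(1/\eps)$.

\textbf{Logistic Regression over One Ball:}
\citet{smk} give an exact convex reformulation for unrestricted features. \citet{selvi22} obtain a polynomial-time algorithm when categorical features are added, and \citet{luo} give a cutting-surface method for bounded supports.

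\textbf{Nonconvex Optimization with Few Parameters:}
Approximation schemes with running time polynomial in $1/\eps$ are known for low-rank objectives \citep{mittal} and for sums of algebraic functions of a few variables \citep{vigneron}. We borrow two ideas from the surrounding literature. One is to list the relevant combinations of many separate choices through an arrangement in fixed dimension \citep{onn,vigneron,altschuler}. The other is to subdivide geometrically towards singularities, so that power series converge quickly on every piece \citep[see, e.g.,][]{yomdin}. Our contribution is to bring the supremum above into a form where both ideas apply, with bounds that are uniform in the dual variables.

\section{Preliminaries}
\subsection{Notations}
We write $z[c]$ for a coordinate of a vector, $z[C]$ for its restriction to a set $C$ of coordinates, and $\|\cdot\|_*$ for a dual norm. An \emph{exponent} is a rational number $p\ge1$ or $p=\infty$. Let $f(t)=\log(1+\exp t)$ and $H(b)=-b\log b-(1-b)\log(1-b)$. The function $f$ is increasing, convex and $1$-Lipschitz, and
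\begin{equation}\label{eq:conj}
f(t)=\max_{b\in[0,1]}\ bt+H(b).
\end{equation}

Labels lie in $\cY=\{\pm1\}$. Features $z=(x,a)$ lie in $\cZ=\cX\times\cA\subseteq\R^{m_1}\times\R^{m_2}=\R^m$. The reformulation of \citet{ajm} is for $\cZ=\R^m$. We allow any product $\cZ=\prod_c\cZ_c$ that spans $\R^m$, where each $\cZ_c$ is either $\R$ or a finite union of compact intervals, possibly single points.

All input numbers are rational, and $L$ is the bit length of the instance. Running times count bit operations. Unless stated otherwise, the parameter set $\Theta$ is $\R^m$ or a nonempty polytope given by linear inequalities.

\subsection{Distributionally Robust Data Join}
The datasets are $S_A=\{(x^A_i,a^A_i)\}_{i=1}^{n_A}$ and $S_P=\{(x^P_j,y^P_j)\}_{j=1}^{n_P}$. Given $\kappa_A>0$ and $\kappa_P\ge0$, the costs of moving their records to $(x,a,y)$ are
\[
d^i_A=\|x-x^A_i\|_p+\kappa_A\|a-a^A_i\|_{p'},\qquad d^j_P=\|x-x^P_j\|_p+\kappa_P|y-y^P_j| .
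\]
For radii $r_A,r_P>0$, let $W$ be the set of distributions on $\cZ\times\cY$ whose optimal transport costs from the empirical distributions of $S_A$ and $S_P$ are at most $r_A$ and $r_P$. With $\ell(\theta,(z,y))=f(-y\ip{\theta}{z})$, the problem is
\begin{equation}\label{eq:problem}
\OPT=\inf_{\theta\in\Theta}V(\theta),\qquad V(\theta)=\sup_{\cQ\in W}\E_{\cQ}[\ell(\theta,(z,y))].
\end{equation}
Let $D$ be the $1$-Wasserstein distance between the empirical distributions of the $x^A_i$ and the $x^P_j$. We call $\Delta=r_A+r_P-D$ the \emph{feasibility margin}.

Our algorithm works just as well for the following \emph{general join}. There are $K$ datasets. The $k$th has radius $r_k$, records $(u^i_k,y^i_k)\in\cZ\times\cY$ for $i\in[n_k]$, and costs
\[
d^i_k(z,y)=\kappa^0_k|y-y^i_k|+\sum_{l\in J_k}\kappa_l\bigl\|(z-u^i_k)[C_l]\bigr\|_{p_l}.
\]
Here $J_1,\dots,J_K$ partition $[J]$, the weights satisfy $\kappa^0_k\ge0$ and $\kappa_l>0$, and the blocks $C_1,\dots,C_J$ cover $[m]$ and may overlap. Entries that a dataset does not observe are filled in arbitrarily and do not enter its cost. The loss is
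\[
\ell(\theta,(z,y))=f\bigl(-y\ip{\theta}{z}+\rho\|\theta\|_{p_0}\bigr),\qquad\rho\ge0,
\]
and $W$, $V$ and $\OPT$ are defined as before. The data join has $K=2$, $J=3$ and $\rho=0$. The problem of \citet{selvi25} has $K=J=2$ and $C_1=C_2=[m]$, with attack radius $\rho$.

\section{Tractable Reformulation}\label{sec:main}
Sections~\ref{sec:coupling} and~\ref{sec:duality} turn \eqref{eq:problem} into a convex minimization whose objective involves one supremum for each tuple of records. This step follows \citet{ajm}, \citet{wang} and \citet{rychener}, and it is valid for arbitrary norms. Section~\ref{sec:replace} replaces each supremum by finitely many convex constraints. Section~\ref{sec:compute} computes the supremum for $\ell_p$ norms and derives the main theorem. Full proofs are in Appendix~\ref{app:main}.

\subsection{Formulation through Coupling}\label{sec:coupling}
Write $\bi=(i_1,\dots,i_K)$. Let $\Pi$ be the convex set of distributions $\pi$ of $(\bi,z,y)$ under which each $i_k$ is uniform on $[n_k]$ and $z$ is integrable. Put $\cost_k(\pi)=\E_\pi[d_k^{i_k}(z,y)]$. An instance has \emph{slack} $\sigma>0$ if some $\pi^0\in\Pi$ satisfies $\cost_k(\pi^0)\le r_k-\sigma$ for every $k$.

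\begin{lemma}\label{lem:coupling}
We have $V(\theta)=\sup\{\E_\pi[\ell]:\pi\in\Pi,\ \cost_k(\pi)\le r_k\text{ for all }k\}$. A data join is feasible if and only if $\Delta\ge0$. If $\Delta>0$, it has slack $\Delta\min(r_A,r_P)/(r_A+r_P)$.
\end{lemma}

\subsection{Strong Duality}\label{sec:duality}
For $\alpha\in\R^K_{\ge0}$, define
\begin{align}
\Psi_\bi(\theta,\alpha)&=\sup_{(z,y)\in\cZ\times\cY}\ \ell(\theta,(z,y))-\sum_k\alpha_kd_k^{i_k}(z,y),\nonumber\\
F(\theta,\alpha)&=\sum_k\alpha_kr_k+\max_w\sum_\bi w_\bi\Psi_\bi(\theta,\alpha),\label{eq:F}
\end{align}
where $w$ ranges over the distributions of $\bi$ with uniform marginals. If some $\Psi_\bi$ is infinite, then $F=\infty$. The function $F$ is jointly convex, being a supremum of jointly convex functions.

\begin{lemma}\label{lem:duality}
Fix $\theta$. Then $V(\theta)\le F(\theta,\alpha)$ for all $\alpha\ge0$. If the instance has slack $\sigma$, equality holds for some $\alpha$ with $\|\alpha\|_1\le V(\theta)/\sigma$. For a data join with $\Delta=0$, we still have $V(\theta)=\inf_{\alpha\ge0}F(\theta,\alpha)$. These statements hold for every nonnegative continuous loss that grows at most linearly in $z$.
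\end{lemma}

\subsection{Replacing the $\sup$ Term}\label{sec:replace}
Consider a data join with $\cZ=\R^m$, and split $\theta=(\theta_1,\theta_2)$ according to $(x,a)$. For an integer $N\ge1$, let $b_s=\sin^2(\frac sN\arcsin1)$ for $s=0,\dots,N$. Restricting \eqref{eq:conj} to these slopes makes the loss piecewise linear. The reformulation technique of \citet{wang} and \citet{rychener} then gives the convex program
\begin{equation}\label{eq:program}
\begin{aligned}
\inf\quad&\alpha_Ar_A+\alpha_Pr_P+\frac1{n_A}\sum_i\beta_i+\frac1{n_P}\sum_j\beta'_j\\
\text{s.t.}\quad&H(b_s)+\ip{q}{x^A_i}+\ip{q'}{x^P_j}-b_sy\ip{\theta_2}{a^A_i}-\alpha_P\kappa_P|y-y^P_j|\le\beta_i+\beta'_j,\\
&q+q'=-b_sy\theta_1,\quad\|q\|_*\le\alpha_A,\quad\|q'\|_*\le\alpha_P,\quad\|\theta_2\|_*\le\kappa_A\alpha_A .
\end{aligned}
\end{equation}
The constraints are imposed for every $(i,j,y,s)$, each with its own vector variables $q,q'$. The other variables are $\theta\in\Theta$, $\alpha$, $\beta$ and $\beta'$.

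\begin{theorem}\label{thm:program}
Let $\cZ=\R^m$, let the norms on $\cX$ and $\cA$ be arbitrary, let $\Theta$ be any convex set, and suppose $\Delta\ge0$. If $V_N(\theta)$ is the value of \eqref{eq:program} with $\theta\in\Theta$ held fixed, then
\[
V_N(\theta)\le V(\theta)\le V_N(\theta)+10/N^2 .
\]
In particular, any optimal $\theta$ for \eqref{eq:program} satisfies $V(\theta)\le\OPT+10/N^2$.
\end{theorem}

The size of this program is exponential in the number of digits of accuracy. To do better we use the structure of $\ell_p$ norms.

\subsection{Computing the $\sup$ Term}\label{sec:compute}
We begin with bounded domains.

\begin{theorem}\label{thm:oracle}
Fix $J$ and exponents $p_1,\dots,p_J$. Given a bounded product set $\cZ$ as above, vectors $v,u_1,\dots,u_J$, a number $t_0$, weights $\lambda_l\ge0$, blocks $C_l\subseteq[m]$ and $\delta\in(0,1)$, one can compute
\[
\Psi=\max_{z\in\cZ}\ f(t_0+\ip vz)-\sum_{l=1}^J\lambda_l\bigl\|(z-u_l)[C_l]\bigr\|_{p_l}
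\]
to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$.
\end{theorem}
\begin{proof}[Proof Sketch]
We introduce one scalar parameter for the loss and at most one for each norm. Once the parameter vector $\omega$ is fixed, the coordinates of $z$ can be optimized separately. The problem becomes $\sup_\omega\sum_{c=0}^mh_c(\omega)$, which is still nonconvex but has at most $J+1$ variables.

The optimal value of a coordinate generally has no closed form. However, on each of polynomially many intervals, its normalized first-order condition is close to the identity map on a complex disc, for all $\omega$ at once. The inverse power series therefore converges geometrically. This gives a piecewise rational approximation of $h_c$ whose degree and number of pieces are polynomial in the input length and $\log(1/\delta)$. A sum of such functions can be maximized in polynomial time in fixed dimension.
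\end{proof}

On an unbounded domain, the adversary may gain by sending very little mass very far. The next lemma shows that an exponentially large box captures almost all of this gain. Let $\cZ^R$ be obtained from $\cZ$ by replacing each factor $\R$ with $[-R,R]$. Define $V^R$, $F^R$ and $\Psi^R_\bi$ using this domain.

\begin{lemma}\label{lem:truncate}
Suppose the instance has slack $\sigma\le1$, and let $\eps\in(0,1)$.
\begin{enumerate}
\item One can compute $B\le2^{\poly(L)}/\sigma$ such that $V(\theta)>V(0)$ whenever $\|\theta\|_\infty>B$.
\item If $\Theta$ is a polytope, one can compute $\bar\alpha,R\le2^{\poly(L)}/(\sigma\eps)$ such that, for all $\theta\in\Theta$,
\[
V(\theta)-\eps/3\le\min_{\alpha\in[0,\bar\alpha]^K}F^R(\theta,\alpha)\le V(\theta).
\]
\end{enumerate}
Both computations take polynomial time.
\end{lemma}

We can now evaluate the convex function $F^R$ by Theorem~\ref{thm:oracle} and minimize it by the ellipsoid method.

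\begin{theorem}[Main theorem]\label{thm:main}
Fix $K$, $J$ and exponents $p_0,\dots,p_J$. There is a deterministic algorithm that, given a general join, a slack $\sigma\in(0,1]$ for it, and $\eps\in(0,1)$, returns rational $\hat\theta\in\Theta$ and $\hat V$ with
\[
\sup_{\cQ\in W}\E_\cQ[\ell(\hat\theta,(z,y))]\le\OPT+\eps\qquad\text{and}\qquad|\hat V-\OPT|\le\eps,
\]
in time polynomial in $L$, $\log(1/\sigma)$ and $\log(1/\eps)$.

For a data join with fixed exponents $p,p'$ and margin $\Delta>0$, no slack needs to be supplied, and the time is polynomial in $L$, $\log(2+1/\Delta)$ and $\log(1/\eps)$.
\end{theorem}

The dimension and the sizes of the datasets are part of the input. Taking $\Theta=\{\theta\}$ evaluates the worst-case loss of a given model. The margin condition is mild: increasing a radius of any feasible data join by $2^{-L}$ gives an instance with $\log(1/\Delta)\le L$.

\section{Hardness for Polyhedral Norms}\label{sec:hard}
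Theorem~\ref{thm:program} holds for every norm, so one may ask whether Theorem~\ref{thm:main} does too. The answer is no, by a reduction from quadratic programming with one negative eigenvalue \citep{pardalos}. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Consider data joins in which $\cX=\R^{m_1}$ carries a norm $x\mapsto\|Mx\|_\infty$, with the matrix $M$ part of the input. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $V(\theta)$ to within $\eps$, for a given $\theta$, in time polynomial in $L$ and $\log(1/\eps)$. This holds even if $n_A=n_P=1$, $m_2=0$ and $\Delta\ge2/5$.
\end{theorem}

\appendix
\section{Limitations}
The polynomial in Theorem~\ref{thm:main} has high degree, and it depends on $K$, $J$ and the exponents. We have run no experiments, and we expect \eqref{eq:program} to be the better choice at moderate accuracy. The boundary case $\Delta=0$ is covered by Theorem~\ref{thm:program} but not by Theorem~\ref{thm:main}. For $p=2$, even deciding whether $\Delta\ge0$ contains the sum-of-square-roots problem, as one sees by taking $S_A$ to be a single point at the origin. We do not treat the fairness-regularized variant of \citet{ajm}.

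\section{Contributions Beyond Awasthi et al.}\label{app:beyond}
The model, the joint coupling, the feasibility criterion and the dual problem are due to \citet{ajm}. The difference lies in the treatment of the supremum. The following example shows that a sharper analysis of their substitute could not have removed the error \eqref{eq:old}.

Let $\cX=\Theta=\R$ and $m_2=0$. Take one point $x^A=1$ and one labeled point $(x^P,y^P)=(-1,1)$. Let $\kappa_P=2$ and $r_A=r_P=1+\sigma$ with $0<\sigma<1/2$. The substitute evaluates the supremum at $\hat x=x^A$ if $\alpha_A\ge\alpha_P$, and at $\hat x=x^P$ otherwise. It therefore minimizes
\[
\sigma(\alpha_A+\alpha_P)+|\alpha_A-\alpha_P|+\max_y\bigl(f(-y\theta\hat x)-2\alpha_P|y-1|\bigr)
\quad\text{subject to }|\theta|\le\alpha_A+\alpha_P .
\]
This objective is at least $\sigma|\theta|+f(-|\theta|)$, with equality when $\alpha_A=\alpha_P=\theta/2\ge0$. So every minimizer has $|\theta|=\log(1/\sigma-1)$. The uniform distribution on $(1,1)$ and $(-1,1)$ belongs to $W$, so $V(\theta)\ge|\theta|/2$. This tends to infinity as $\sigma\to0$, whereas $\OPT\le V(0)=\log2$.

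\section{Missing Details from Section~\ref{sec:main}}\label{app:main}
\subsection{Missing Details from Sections~\ref{sec:coupling} and~\ref{sec:duality}}
\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
If $\pi$ meets the cost constraints, its $(z,y)$-marginal lies in $W$. Conversely, let $\cQ\in W$ and take an optimal coupling of $\cQ$ with each dataset. Draw $(z,y)\sim\cQ$, and then draw the indices $i_k$ independently from their conditional laws under these couplings. The resulting $\pi$ meets the cost constraints, and $z$ is integrable because the blocks cover $[m]$.

For a data join, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\cost_A(\pi)+\cost_P(\pi)\ge D\qquad\text{for all }\pi\in\Pi,
\end{equation}
so feasibility implies $\Delta\ge0$. For the converse, draw $(i,j)$ from a coupling that attains $D$, and set $a=a^A_i$ and $y=y^P_j$. Independently, set $x=x^P_j$ with probability $r_A/(r_A+r_P)$, and $x=x^A_i$ otherwise. For $k\in\{A,P\}$ the cost is $r_kD/(r_A+r_P)=r_k-r_k\Delta/(r_A+r_P)$.
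\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
We have
\[
F(\theta,\alpha)=\sup_{\pi\in\Pi}\ \E_\pi[\ell]+\sum_k\alpha_k\bigl(r_k-\cost_k(\pi)\bigr).
\]
Indeed, conditioning on $\bi$ gives ``$\ge$'', and placing mass $w_\bi$ at a near-maximizer for $\Psi_\bi$ gives ``$\le$''. Hence $V\le F$.

Let $d=\sum_kd_k^{i_k}(z,y)$. The loss is at most a constant times $1+d$, so $V(\theta)$ is finite for feasible instances. Suppose there is slack $\sigma$. Then we are maximizing an affine function over a convex set, subject to finitely many affine inequalities that can all be satisfied strictly. By Lagrange duality \citep[Section~8.6]{luenberger}, $V(\theta)=F(\theta,\alpha)$ for some $\alpha\ge0$. Taking $\pi=\pi^0$ in the display and using $\ell\ge0$ gives $V(\theta)\ge\sigma\|\alpha\|_1$.

Now consider a data join with $\Delta=0$. Increasing both radii by $1/t$ creates slack and can only increase $F$. So for $t=1,2,\dots$ there are $\pi_t\in\Pi$ with
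\[
\cost_k(\pi_t)\le r_k+1/t,\qquad\E_{\pi_t}[\ell]\ge\inf_\alpha F(\theta,\alpha)-1/t .
\]
Their first moments are bounded, so a subsequence converges weakly to some $\pi$. By lower semicontinuity of the costs, $\pi$ is feasible for the original radii. By \eqref{eq:triangle}, $\E_{\pi_t}[d]\to D=\E_\pi[d]$. Since $d$ is continuous and nonnegative, it is uniformly integrable along the subsequence, and hence so is $\ell$. Thus $V(\theta)\ge\E_\pi[\ell]=\lim\E_{\pi_t}[\ell]\ge\inf_\alpha F(\theta,\alpha)$.
\end{proof}

\subsection{Missing Details from Section~\ref{sec:replace}}
\begin{proof}[Proof of Theorem~\ref{thm:program}]
Let $f_N(t)=\max_s(b_st+H(b_s))$. Then $0\le f_N\le f$. We first show that $f-f_N\le10/N^2$. With $u=f'(t)\in(0,1)$, the inequality $\log x\le x-1$ gives
\[
f(t)-bt-H(b)=b\log\frac bu+(1-b)\log\frac{1-b}{1-u}\le\frac{(b-u)^2}{u(1-u)} .
\]
The grid is invariant under $b\mapsto1-b$, so we may assume $u\le1/2$. Let $\phi=\arcsin\sqrt u$ and $h=(\arcsin1)/N$, and choose $s$ with $sh\le\phi<(s+1)h$. Then
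\[
0\le u-b_s=\sin(\phi-sh)\sin(\phi+sh)\le h\sin2\phi,\qquad u(1-u)=\tfrac14\sin^22\phi .
\]
So $f(t)-f_N(t)\le4h^2<10/N^2$.

It remains to show that $V_N(\theta)$ is the worst-case expectation of $f_N(-y\ip\theta z)$. Apply Lemma~\ref{lem:duality} to this loss, and linear programming duality to the maximum in \eqref{eq:F}. The worst-case expectation is then the infimum of the objective of \eqref{eq:program}, subject to $\alpha\ge0$ and
\[
\sup_{x,a}\ H(b_s)-b_sy\ip{\theta}{(x,a)}-\alpha_Ad^i_A-\alpha_Pd^j_P\le\beta_i+\beta'_j\qquad\text{for all }i,j,y,s.
\]
The conjugate of $\lambda\|\cdot-u\|$ equals $\ip qu$ when $\|q\|_*\le\lambda$, and $\infty$ otherwise. This evaluates the supremum over $a$ and, since $b_N=1$, gives the constraint on $\theta_2$. The conjugate of a sum of two finite convex functions is the infimal convolution of their conjugates, with the infimum attained \citep[Theorem~16.4]{rockafellar}. This turns the supremum over $x$ into the minimum over $q,q'$ that appears in \eqref{eq:program}.
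\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
In this subsection, ``polynomial'' means polynomial in the input length and $\log(1/\delta)$. Polynomials are stored as dense lists of rational coefficients. In a fixed number of variables, a sum or product of polynomially many rational functions of polynomial size can be computed in polynomial time, and so can a composition of two. We use one result from real algebraic geometry.

\begin{fact}[{\citealp[Chapter~13]{bpr}}]\label{fact:signs}
Fix $d$. Given polynomials $P_1,\dots,P_s$ in $d$ variables with rational coefficients, one can list in polynomial time all vectors $(\operatorname{sign}P_1(\omega),\dots,\operatorname{sign}P_s(\omega))$ that occur for $\omega\in\R^d$.
\end{fact}

\paragraph{Separating the coordinates.}
Discard the terms with $\lambda_l=0$. Split the remaining indices into $J^1$, $J^\circ$ and $J^\infty$, according to whether $p_l=1$, $1<p_l<\infty$ or $p_l=\infty$. Let $e\ge1$ be a common denominator of the finite exponents. Let $T\ge1$ be an integer upper bound, of polynomial bit length, on all $\|z-u_l\|_1$ with $z\in\cZ$. Put $\tau_0=\delta/(4+4\sum_l\lambda_l)$.

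The parameter $\omega=(b,(\tau_l)_{l\in J^\circ\cup J^\infty})$ ranges over the box $\Omega$ given by
\[
b\in[0,1],\qquad\tau_l\in[\tau_0,T]\quad(l\in J^\circ),\qquad\tau_l\in[0,T]\quad(l\in J^\infty).
\]
Let $\mu_l=\lambda_l$ for $l\in J^1$, and $\mu_l=\lambda_l\tau_l^{e(1-p_l)}/p_l$ for $l\in J^\circ$. These are rational functions of $\omega$, positive and at most $2^{\poly}$ on $\Omega$. Define
\[
h_0(\omega)=H(b)+bt_0-\sum_{l\in J^\circ}\lambda_l(1-1/p_l)\tau_l^e-\sum_{l\in J^\infty}\lambda_l\tau_l ,
\]
and for $c\in[m]$,
\begin{align*}
g_c(\omega,x)&=b\,v[c]\,x-\sum_{l\in J^1\cup J^\circ:\ c\in C_l}\mu_l\,|x-u_l[c]|^{p_l},\\
X_c(\omega)&=\{x\in\cZ_c:|x-u_l[c]|\le\tau_l\text{ for all }l\in J^\infty\text{ with }c\in C_l\},\\
h_c(\omega)&=\max_{x\in X_c(\omega)}g_c(\omega,x),\qquad\text{with }\max\emptyset=-\infty .
\end{align*}

\begin{lemma}\label{lem:separate}
$\Psi-\delta/4\le\sup_{\omega\in\Omega}\sum_{c=0}^mh_c(\omega)\le\Psi$.
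\end{lemma}
\begin{proof}
For $1<p<\infty$ and $s>0$, Young's inequality gives
\[
\|\xi\|_p\le\frac{s^{1-p}}p\sum_c|\xi[c]|^p+\Bigl(1-\frac1p\Bigr)s .
\]
Equality holds at $s=\|\xi\|_p$, and the right side is at most $s$ whenever $s\ge\|\xi\|_p$. Hence, if $\|\xi\|_p\le T$, the minimum of the right side over $s=\tau^e$ with $\tau\in[\tau_0,T]$ lies between $\|\xi\|_p$ and $\|\xi\|_p+\tau_0$. Also, $\|\xi\|_\infty$ is the least $\tau\ge0$ with $|\xi[c]|\le\tau$ for all $c$.

Substitute these expressions and \eqref{eq:conj} into the definition of $\Psi$. This lowers the objective by an amount between $0$ and $\tau_0\sum_l\lambda_l\le\delta/4$, and gives a joint maximum over $(z,\omega)$. For fixed $\omega$, the maximum over $z$ splits into coordinates.
\end{proof}

\paragraph{Piecewise rational approximation.}
Call a rational function of $\omega$ \emph{admissible} if it is given with rational coefficients and a denominator that is positive on $\Omega$. A \emph{candidate} consists of an admissible function, called its value, and finitely many inequalities $\phi\ge0$ with $\phi$ admissible. It is \emph{valid} at the points of $\Omega$ where these inequalities hold. A list of candidates represents the function whose value at $\omega$ is the largest value of a valid candidate, or $-\infty$ if none is valid. Put $\gamma=\delta/(20(m+1))$.

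\begin{lemma}\label{lem:candidates}
For each $c\in\{0,\dots,m\}$, one can compute in polynomial time a list of candidates whose function $\tilde h_c$ equals $-\infty$ exactly where $h_c$ does, and satisfies $|\tilde h_c-h_c|\le5\gamma$ on the rest of $\Omega$.
\end{lemma}
\begin{proof}
For $c=0$, only $H$ has to be approximated. Let $N\ge2$. For $0\le j<N$ and $b\in[2^{-j-1},2^{-j}]$,
\[
-b\log b=b\Bigl(j\log2+\sum_{n\ge1}\frac{(1-2^jb)^n}n\Bigr),\qquad0\le1-2^jb\le\tfrac12 .
\]
Keep $N$ terms of the series and round $\log2$ to within $2^{-N}$. On $[0,2^{-N}]$, use the zero polynomial. On each piece the error is at most $N2^{-N}$. Treat $-(1-b)\log(1-b)$ in the same way, and form one candidate for each pair of pieces. Then $N=O(\log(1/\gamma))$ suffices.

Now fix $c\ge1$. Write $g$, $X$, $h$, $v$ and $u_l$ for $g_c$, $X_c$, $h_c$, $v[c]$ and $u_l[c]$, and consider only indices $l$ with $c\in C_l$. Compute an integer $1\le\Lambda\le2^{\poly}$ such that $g(\omega,\cdot)$ is $\Lambda$-Lipschitz on $\cZ_c$ for every $\omega\in\Omega$. Fix a rational constant $\nu\in(0,1/8]$, depending only on the exponents, such that
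\begin{equation}\label{eq:nu}
|(1+\zeta)^{p_l-2}-1|\le\tfrac14\qquad\text{for all }l\in J^\circ\text{ and all complex }\zeta\text{ with }|\zeta|\le4\nu .
\end{equation}

\emph{Step 1: subdivision.}
Call an interval $I=[x_0-\varrho,x_0+\varrho]$ \emph{short} if $\varrho\le\gamma/\Lambda$. Call it \emph{regular} if it is not short and $\varrho\le\nu|x_0-u_l|$ for every $l$. Starting from each component of $\cZ_c$, repeatedly bisect the intervals that are neither short nor regular.

Within one component, the intervals of one generation have the same $\varrho$, and their centers are at least $2\varrho$ apart. An interval that gets bisected has its center within $\varrho/\nu$ of some $u_l$. So at most $J(1+1/\nu)$ intervals are bisected in each generation. After polynomially many generations all remaining intervals are short. We thus cover $\cZ_c$ by polynomially many short or regular intervals $I\subseteq\cZ_c$, with endpoints of polynomial bit length.

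\emph{Step 2: approximating the objective.}
For each $I$ we construct a polynomial $\tilde g(\omega,x)$ in $x$, with admissible coefficients, such that
\begin{equation}\label{eq:gtilde}
|\tilde g-g|\le2\gamma\qquad\text{on }\Omega\times I .
\end{equation}
If $I$ is short, take $g(\omega,x_0)$ and round the numbers $|x_0-u_l|^{p_l}$ to rationals. Since $\mu_l\le2^{\poly}$, polynomially many bits make the rounding error at most $\gamma$. Replacing $x$ by $x_0$ costs at most another $\gamma$.

If $I$ is regular, write $x=x_0+\varrho t$ with $t\in[-1,1]$. Put $\epsilon_l=\varrho/(x_0-u_l)$, so that $0<|\epsilon_l|\le\nu$ and
\[
|x-u_l|^{p_l}=|x_0-u_l|^{p_l}(1+\epsilon_lt)^{p_l}.
\]
Round $|x_0-u_l|^{p_l}$ to a positive rational $A_l$ of polynomial bit length, so that
\[
\hat g=bv(x_0+\varrho t)-\sum_{l\in J^1\cup J^\circ}\mu_lA_l(1+\epsilon_lt)^{p_l}
\]
satisfies $|\hat g-g|\le\gamma$ on $\Omega\times I$. The binomial series have rational coefficients and converge geometrically. Truncating them after polynomially many terms gives $\tilde g$ with $|\tilde g-\hat g|\le\gamma$.

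\emph{Step 3: approximating a critical point.}
Let $I$ be regular, and suppose that some $l\in J^\circ$ is present. (Otherwise $\hat g$ is affine in $t$, and we skip this step.) For $l\in J^\circ$, put $w_l=\mu_lA_lp_l(p_l-1)\epsilon_l^2>0$, and let $w=\sum_lw_l$. Fix $\omega$, let primes denote derivatives in $t$, and define
\[
\psi(t)=\int_0^t\sum_{l\in J^\circ}\frac{w_l}w(1+\epsilon_ls)^{p_l-2}\,ds,\qquad\zeta^*=\frac{\hat g'(0)}w .
\]
Since $\hat g''=-w\psi'$, we have $\hat g'(t)=w\,(\zeta^*-\psi(t))$.

The function $\psi$ is holomorphic on $|t|<8$. Its derivative is a convex combination of the functions in \eqref{eq:nu}. Therefore, \emph{whatever the value of $\omega$},
\[
|\psi'(t)-1|\le\tfrac14\quad\text{and}\quad|\psi(t)-t|\le|t|/4\qquad\text{for }|t|\le4 .
\]
If $|\zeta|<3$ and $|t|=4$, then $|(\psi(t)-\zeta)-t|<|t|$. By Rouch\'e's theorem, $\psi(t)=\zeta$ has exactly one solution $t=\chi(\zeta)$ in $|t|<4$. Since $\psi'\ne0$ there, $\chi$ is holomorphic on $|\zeta|<3$, and $\chi(0)=0$. Write $\chi(\zeta)=\sum_{n\ge1}\chi_n\zeta^n$. Cauchy's estimate gives $|\chi_n|\le4\cdot3^{-n}$.

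Choose a polynomially bounded $N$ with $4\varrho\Lambda2^{-N}\le\gamma$, and set
\[
t_N(\omega)=\sum_{n=1}^N\chi_n\,(\zeta^*)^n .
\]
Suppose $t^*\in[-1,1]$ is a critical point of $\hat g$. Then $|\zeta^*|=|\psi(t^*)|\le5/4$ and $t^*=\chi(\zeta^*)$. Hence
\begin{equation}\label{eq:critical}
\varrho\,|t_N(\omega)-t^*|\le4\varrho\sum_{n>N}(5/12)^n\le4\varrho\,2^{-N}\le\gamma/\Lambda .
\end{equation}

We check that $t_N$ is admissible and can be computed in polynomial time. Write $\psi(t)=t(1+E(t))$, where
\[
E(t)=\sum_{j\ge1}\frac{t^j}{j+1}\sum_{l\in J^\circ}\frac{w_l}w\binom{p_l-2}j\epsilon_l^j .
\]
Let $[t^k]$ denote extraction of the coefficient of $t^k$. The Lagrange inversion formula gives
\[
\chi_n=\frac1n[t^{n-1}](1+E(t))^{-n}=\frac1n\sum_{j=0}^{n-1}\binom{-n}j[t^{n-1}]E(t)^j .
\]
For $n\le N$, only the first $N$ coefficients of $E$ matter. So $\chi_n$ is a polynomial of degree less than $n$ in the at most $J$ quantities $w_l/w$. It has rational coefficients and is computable in polynomial time. The functions $w_l/w$ and $\zeta^*$ are admissible and have polynomial size. Substituting them yields $t_N$.

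\emph{Step 4: the candidates.}
For each $I$, consider the following points $\xi(\omega)$:
\[
x_0\pm\varrho,\qquad u_l\pm\tau_l\quad(l\in J^\infty),\qquad x_0+\varrho\,t_N(\omega)\quad\text{(if Step 3 applies)}.
\]
Each gives a candidate with value $\tilde g(\omega,\xi(\omega))$, valid when $\xi(\omega)\in I\cap X(\omega)$. Since $I\subseteq\cZ_c$, validity is a conjunction of admissible inequalities. Moreover, $I\cap X(\omega)$ is either empty or an interval whose endpoints are among the listed points.

If $X(\omega)$ is empty, no candidate is valid. Otherwise \eqref{eq:gtilde} gives $\tilde h(\omega)\le h(\omega)+2\gamma$. For the lower bound, let $x^\circ$ attain $h(\omega)$, and choose $I$ containing $x^\circ$.

If $I$ is short, then $\tilde g$ does not depend on $x$. An endpoint of $I\cap X(\omega)$ therefore has value $\tilde g(\omega,x^\circ)\ge h(\omega)-2\gamma$.

If $I$ is regular, let $x^*$ maximize $\hat g$ on $I\cap X(\omega)$, choosing an endpoint if possible. Since $|\hat g-g|\le\gamma$, we have $g(\omega,x^*)\ge h(\omega)-2\gamma$. We claim that some valid candidate has $|\xi(\omega)-x^*|\le\gamma/\Lambda$. This is clear if $x^*$ is an endpoint. Otherwise $\hat g$ is not affine and $x^*$ is a critical point. By \eqref{eq:critical}, the point $x_0+\varrho t_N(\omega)$ is within $\gamma/\Lambda$ of $x^*$. Either this point lies in $I\cap X(\omega)$, or an endpoint of that interval lies between it and $x^*$. This proves the claim. By the Lipschitz bound and \eqref{eq:gtilde}, the value of that candidate is at least $g(\omega,x^*)-3\gamma\ge h(\omega)-5\gamma$.
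\end{proof}

\paragraph{Maximizing the sum.}
There are exponentially many ways to pick one candidate from each list, but only polynomially many of them are needed.

\begin{lemma}\label{lem:decide}
Given the lists of Lemma~\ref{lem:candidates} and a rational $t$, one can decide in polynomial time whether $\sum_{c=0}^m\tilde h_c(\omega)\ge t$ for some $\omega\in\Omega$.
\end{lemma}
\begin{proof}
Collect the affine functions that define $\Omega$, the numerators of all validity conditions, and the numerators of all differences between two values in the same list. These are polynomially many polynomials in at most $J+1$ variables. List their sign vectors using Fact~\ref{fact:signs}.

All denominators are positive on $\Omega$. So the sign vector at $\omega$ determines whether $\omega\in\Omega$ and, if so, which candidates are valid and how their values are ordered within each list. For each sign vector that belongs to $\Omega$ and has a valid candidate in every list, record a best valid candidate from each list. This gives polynomially many tuples of $m+1$ candidates.

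For each tuple, use Fact~\ref{fact:signs} again to decide whether there is an $\omega\in\Omega$ at which all its members are valid and their values sum to at least $t$. Any such $\omega$ has $\sum_c\tilde h_c(\omega)\ge t$. Conversely, if $\sum_c\tilde h_c(\omega)\ge t$, then the tuple recorded for the sign vector of $\omega$ passes the test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By Lemmas~\ref{lem:separate} and~\ref{lem:candidates}, the number $\sup_\Omega\sum_c\tilde h_c$ is within $\delta/4+5\gamma(m+1)=\delta/2$ of $\Psi$. Since $|\Psi|\le2^{\poly}$, bisection using Lemma~\ref{lem:decide} locates this number to within $\delta/2$ in polynomially many steps.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:truncate} and Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:truncate}]
(1) Take a record $z^0\in\cZ$. For each $c$ such that $\cZ_c$ is not a single point, take another point of $\cZ$, of polynomial bit length, that differs from $z^0$ only in coordinate $c$. These points and $z^0$ have the same span as $\cZ$, so they contain a basis $z^1,\dots,z^m$ of $\R^m$. Let $1\le M\le2^{\poly(L)}$ bound all the costs $d^i_k(z^j,y)$.

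Modify $\pi^0$ by replacing $(z,y)$, independently with probability $\sigma/M$, with a fixed pair $(z^j,y')$. The result meets the cost constraints. Choosing the label $y'$ with the larger loss gives $V(\theta)\ge(\sigma/M)|\ip\theta{z^j}|$ for every $j$. Since $V(0)=\log2<1$, the inequality $V(\theta)\le V(0)$ forces $|\ip\theta{z^j}|\le M/\sigma$ for all $j$. Inverting the basis matrix gives $B$.

(2) Let $U=\{c:\cZ_c=\R\}$ and $d=\sum_kd_k^{i_k}(z,y)$. Because $\Theta$ is bounded and the blocks cover $[m]$, we can compute an integer $M\le2^{\poly(L)}$ that bounds the radii and the absolute values of the coordinates of the records, and such that the following hold for all $\theta\in\Theta$, $\bi$, $y$ and $z\in\cZ$:
\begin{enumerate}
\item[(a)] $\ell$ is within $M$ of $\max(0,-y\ip{\theta[U]}{z[U]})$, and $d_k^{i_k}$ is within $M$ of $\sum_{l\in J_k}\kappa_l\|z[C_l\cap U]\|_{p_l}$;
\item[(b)] $\ell\le M(1+d)$ and $\|z\|_\infty\le M(1+d)$.
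\end{enumerate}
Let $n=\prod_kn_k$, and set
\begin{gather*}
\bar V=M(1+KM),\qquad\bar\alpha=\bar V/\sigma,\qquad C=M(1+\bar\alpha),\qquad C'=n(\bar V+C)+2C,\\
\eta=\eps/(3KM),\qquad R=M(1+C'/\eta).
\end{gather*}

Fix $\theta\in\Theta$. By (b), $V^R(\theta)\le V(\theta)\le\bar V$. Clipping the coordinates in $U$ to $[-R,R]$ does not increase any cost, so the instance on $\cZ^R$ also has slack $\sigma$. By Lemma~\ref{lem:duality}, $F^R(\theta,\cdot)$ has minimum $V^R(\theta)$, attained at some $\alpha$ with $\|\alpha\|_1\le\bar\alpha$. It remains to prove that $V(\theta)\le V^R(\theta)+\eps/3$.

Write $\Psi^R_\bi=\Psi^R_\bi(\theta,\alpha)$. For fixed $\bi$ and $y$, let $G(z)=\ell-\sum_k\alpha_kd_k^{i_k}$. By (a), $G$ is within $C$ of a positively homogeneous function of $z[U]$. Taking $z[U]=0$ shows that $\Psi^R_\bi\ge-C$ for every $\bi$. Taking $w$ uniform in \eqref{eq:F} shows that $\frac1n\sum_\bi\Psi^R_\bi\le\bar V$. Hence
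\[
0\le\Psi^R_\bi+C\le n(\bar V+C).
\]

Let $z\in\cZ\setminus\cZ^R$ and $t=\|z[U]\|_\infty/R>1$. Dividing $z[U]$ by $t$ gives a point of $\cZ^R$. By homogeneity,
\[
G(z)\le t(\Psi^R_\bi+C)+C\le\Psi^R_\bi+tC' .
\]
On the other hand, (b) gives $\eta d\ge\eta(tR/M-1)\ge tC'$. Thus $G(z)-\eta d\le\Psi^R_\bi$. The same inequality is immediate for $z\in\cZ^R$. So $\Psi_\bi(\theta,\alpha+\eta\mathbf1)\le\Psi^R_\bi$ for every $\bi$, and
\[
V(\theta)\le F(\theta,\alpha+\eta\mathbf1)\le F^R(\theta,\alpha)+\eta KM=V^R(\theta)+\eps/3.\qedhere
\]
\end{proof}

We use the ellipsoid method in the following form.

\begin{fact}[{\citealp[Section~4.3]{gls}}]\label{fact:gls}
Let $\Phi$ be a continuous convex function on a nonempty rational polytope $P$, with $|\Phi|\le S$. Suppose an oracle evaluates $\Phi$ at rational points of $P$ to any requested accuracy. Then a rational point of $P$ at which $\Phi\le\min_P\Phi+\eps$ can be found in oracle time polynomial in the bit length of $P$, $\log(2+S)$ and $\log(1/\eps)$.
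\end{fact}

This is the reduction from weak optimization to weak membership for a convex body with a known interior ball. One works in the affine hull of $P$ and applies the reduction to $\{(x,s):x\in P,\ \Phi(x)\le s\le S+2\}$. The output is then moved slightly towards the center of the ball, to make it feasible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Theta=\R^m$, replace it by $[-B,B]^m$. By Lemma~\ref{lem:truncate}(1), this does not change $\OPT$. Take $\bar\alpha$ and $R$ from Lemma~\ref{lem:truncate}(2), and let $P=\Theta\times[0,\bar\alpha]^K$. Since $\cZ^R$ is compact, $F^R$ is continuous and convex on $P$, and $|F^R|$ has an upper bound of polynomial bit length.

To evaluate $F^R$ at a rational point $(\theta,\alpha)$, apply Theorem~\ref{thm:oracle} to each of the $2\prod_kn_k$ pairs $(\bi,y)$. Use $v=-y\theta$, and for $l\in J_k$ use $\lambda_l=\alpha_k\kappa_l$ and $u_l=u_k^{i_k}$. Let $t_0$ be a rational approximation of $\rho\|\theta\|_{p_0}$, which suffices because $f$ is $1$-Lipschitz. Subtracting the label costs and maximizing over $y$ gives each $\Psi^R_\bi$ to within any desired $\delta$. The weights in \eqref{eq:F} sum to one, so solving that linear program gives $F^R$ to within $\delta$. As $K$ is fixed, all of this takes polynomial time.

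Fact~\ref{fact:gls} now gives $(\hat\theta,\hat\alpha)\in P$ with $F^R(\hat\theta,\hat\alpha)\le\min_PF^R+\eps/3$. By Lemma~\ref{lem:truncate}(2),
\[
\OPT-\eps/3\le V(\hat\theta)-\eps/3\le F^R(\hat\theta,\hat\alpha)\le\OPT+\eps/3 .
\]
Return $\hat\theta$, and let $\hat V$ be an evaluation of $F^R(\hat\theta,\hat\alpha)$ to within $\eps/3$.

Finally, for a data join, rounding the pairwise distances and solving a transportation problem gives $\Delta$ to any number of bits. Doubling the precision until the estimate exceeds three times its error bound yields a number in $[\Delta/2,\Delta]$, in time polynomial in $L$ and $\log(2+1/\Delta)$. Lemma~\ref{lem:coupling} turns this number into a slack.
\end{proof}

\section{Missing Details from Section~\ref{sec:hard}}\label{app:hard}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The letters $a,b,c,d,e,s,w$ have a local meaning in this proof. Given a nonempty rational polytope $Q=\{x\in\R^n:\ip{A_j}x\le b_j\text{ for }j=1,\dots,k\}$ and rational vectors $c,d$, it is NP-hard to compute
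\[
q^*=\max_{x\in Q}\ \ip dx^2-\ip cx
\]
\citep{pardalos}. The maximum is attained at a vertex. So $q^*$ is a rational of polynomial bit length, and it can be recovered from an approximation with polynomially many bits.

\emph{Step 1: a logistic objective.}
Let $\mathrm{viol}(x)=\max(0,\max_j(\ip{A_j}x-b_j))$. By Hoffman's bound, with the constant estimated through subdeterminants \citep[Chapter~10]{schrijver}, we can compute $\Gamma\ge1$ of polynomial bit length such that
\[
\Gamma\,\mathrm{viol}(x)\ge(2\|d\|_1+\|c\|_1)\,\mathrm{dist}_\infty(x,Q)\qquad\text{for all }x.
\]
For $\eta\in(0,1]$, put $t(x)=\eta\ip dx$ and
\[
\varphi(x)=\tfrac12t(x)+\tfrac18\eta^2\ip cx+\eta\Gamma\,\mathrm{viol}(x)=\max_{0\le j\le k}\bigl(\ip{a_j}x+e_j\bigr).
\]
Here $j=0$ corresponds to the zero in the definition of $\mathrm{viol}$, so $a_j-a_0=\eta\Gamma A_j$ for $j\ge1$.

Without the penalty term, both $f(t(x))-\varphi(x)$ and $|t(x)|-\varphi(x)$ are Lipschitz in $\ell_\infty$ with constant $\eta(2\|d\|_1+\|c\|_1)$. With the penalty, both therefore attain their maxima over $\R^n$ on $Q$. Let $\Phi$ be the maximum of the first function, attained at $x^*\in Q$. Since $|f(t)-\log2-t/2-t^2/8|\le t^4$, we have
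\[
\bigl|\Phi-\log2-\eta^2q^*/8\bigr|\le\eta^4\max_{x\in Q}\ip dx^4 .
\]
Choose $\eta=2^{-\poly}$ so small that polynomially many bits of $\Phi$ determine $q^*$, and so small that $|e_j|$, $|\ip{a_j}x|$ and $|t(x)|$ are at most $0.01$ for all $j$ and all $x\in Q$. Then
\begin{equation}\label{eq:small}
\Phi>0.6,\qquad|t(x)|-\varphi(x)\le0.03\quad\text{for all }x\in\R^n .
\end{equation}

\emph{Step 2: the instance.}
On $\R\times\R^n\times\R$, define
\[
\|(s,x,w)\|=\max\Bigl\{|t(x)|,\ \max_j\bigl|\ip{a_j}x+(e_j+\tfrac14)w\bigr|\Bigr\}+4\max\{|s|,|w|\}.
\]
Since $Q$ is nonempty and bounded, the $A_j$ span $\R^n$, so this is a norm. The identity $|u|+|v|=\max(|u+v|,|u-v|)$ puts it in the form $\|M\cdot\|_\infty$ with $O(k)$ rows. Take
\[
x^A=(1,0,-1),\quad x^P=(-1,0,-1),\quad y^P=-1,\quad\kappa_P=9,\quad\theta=(0,\eta d,4).
\]
Let $r_A=r_P=r\in[4.2,4.3]$, and write $V_r$ for $V(\theta)$. Here $D=8$, so $\Delta\ge2/5$.

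\emph{Step 3: the supremum at $\alpha=(\frac12,\frac12)$ equals $\Phi-\frac{17}4$.}
Write a general feature vector as $(s,x,w-1)$. The norm is convex and is even in its first argument. So the average distance to the two anchors is at least $\|(1,x,w)\|$, with equality at $s=0$. For the label $y=-1$, we must therefore maximize
\[
G(x,w)=f\bigl(t(x)+4(w-1)\bigr)-\|(1,x,w)\| .
\]
By the choice of $\eta$, we have $\|(1,x^*,1)\|=\varphi(x^*)+\frac{17}4$, so $G(x^*,1)=\Phi-\frac{17}4$. No point does better, as the following three cases show. We use $f(-4)<0.02$.
\begin{itemize}
\item If $w\ge1$, the loss is at most $f(t(x))+4(w-1)$, and the norm is at least $\varphi(x)+\frac14+4w$. So $G\le\Phi-\frac{17}4$.
\item If $0\le w\le1$, then $G\le f(t(x)+4(w-1))-\varphi(x)-\frac{17}4+0.26(1-w)$. This bound is convex in $w$. At $w=1$ it is at most $\Phi-\frac{17}4$. At $w=0$ it is at most $0.31-\frac{17}4$, by \eqref{eq:small}.
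\item If $w\le0$, the loss is at most $f(-4)+|t(x)|$, and the norm is at least $|t(x)|+4$. So $G\le0.27-\frac{17}4$.
\end{itemize}
For the label $y=1$, the loss is at most $5+|t(x)|+4|w|\le5+\|(1,x,w)\|$, and the weighted label cost is $9$. The value is then at most $-4<\Phi-\frac{17}4$.

\emph{Step 4: the reduction.}
Lemma~\ref{lem:duality} and Step 3 give $V_r-r\le\Phi-\frac{17}4$ for every $r$. Equality holds at $r=\varphi(x^*)+\frac{17}4\in[4.2,4.3]$, as witnessed by the point mass at $(0,x^*,0)$ with label $-1$. By Lemma~\ref{lem:duality}, $V_r$ is an infimum of affine functions of $r$. It is thus finite and concave for $r>4$, and hence continuous there.

An algorithm as in the theorem would evaluate $r-V_r$ to any accuracy in polynomial time. Fact~\ref{fact:gls}, applied on $[4.2,4.3]$, would then give polynomially many bits of $\Phi$, and hence $q^*$, in polynomial time.
\end{proof}

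\end{document}
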